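# Always theorems of optimal order for setwise Kemeny voting schemes and a golden ratio bound for 3-wise medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-wise Kemeny rule of Gilbert et al. respects every unanimous preference between two candidates. For $k=3$ and $n$ candidates, Phung and Hamel showed that this remains true when the proportion of dissenting votes is below $1/(n^2-3n+4)$. We ask how much dissent is really needed to reverse a pair, and we prove that the answer is of order $1/n$, uniformly in $k$. A proportion $1/(5n)$ is never enough, whatever the value of $k$. For $k=3$, a proportion $(3+\sqrt6)/(6n)$ is never enough, and this constant is optimal as $n\to\infty$. The corresponding constant for the $k$-wise rule tends to $1/2$ as $k\to\infty$. The case $k=3$ rests on a second result: a 3-wise median disagrees with the average vote on less than a fraction $(\sqrt5-1)/2$ of all pairs, and this constant is also optimal.

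## 1 Introduction

Throughout, an election is a set $C$ of $n$ candidates with a voting profile $V$, that is, a nonempty finite multiset of strict rankings of $C$ called votes. We write $x>y$ when $x$ is ranked before $y$. The Kendall-tau distance $d_{KT}$ counts the pairs that two rankings order differently. The Kemeny rule [6] selects the rankings, called medians, at minimum total distance from $V$. Gilbert, Portoleau and Spanjaard [5] extended this rule by comparing the winners of all subsets of at most $k$ candidates. Computing a median is NP-hard for each constant $k$ (see [5]), so it is useful to have simple conditions which fix the order of a pair in all medians.

The simplest condition is unanimity. If $x>y$ in every vote, then $x>y$ in every median. This is the Always theorem [3] for the Kemeny rule, and it holds for every $k$ [5]. Phung and Hamel [10] made it quantitative: the conclusion survives a proportion of dissenting votes below $1/n$ when $k=2$, and below $1/(n^2-3n+4)$ when $k=3$. These bounds suggest that a smaller and smaller minority can reverse a pair as $k$ grows. Our main goal is to show that the size of this minority changes only by a bounded factor, and to find the sharp asymptotic constants for $k=3$ and for $k\to\infty$.

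### 1.1 The $k$-wise Kemeny rule

Let $\mathrm{top}_S(\pi)$ be the first element of a nonempty set $S\subset C$ in the ranking $\pi$. For $k\ge2$, the $k$-wise Kendall-tau distance is

$$d^k_{KT}(\pi,\sigma)=\big|\{S\subset C:\ 2\le |S|\le k,\ \mathrm{top}_S(\pi)\ne \mathrm{top}_S(\sigma)\}\big|.$$

A *$k$-wise median* minimizes $d^k_{KT}(\pi,V)=\sum_{v\in V}d^k_{KT}(\pi,v)$. For $k=2$ this is the Kemeny rule, and all values $k\ge n$ give the same rule. More general weightings of the subsets are studied in [1, 2].

### 1.2 The Always theorem revisited

Consider all elections with $n$ candidates and all pairs $x,y$ such that $y>x$ in some $k$-wise median. Let $\varepsilon_k(n)$ be the infimum of the proportion of votes with $y>x$.

**Question 1.** How does $\varepsilon_k(n)$ depend on $n$ and $k$?

The classical cyclic profile (cf. [13]) gives $\varepsilon_k(n)\le1/n$. Indeed, among the $n$ cyclic shifts of a ranking, each candidate precedes its cyclic successor in all votes but one, and no ranking respects all these preferences. Thus $\varepsilon_2(n)=1/n$ by [10, Theorem 3].

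For $k=3$, the best lower bound that we know of is $1/(n^2-3n+4)$ [10, Theorem 21]. For $k\ge4$, we know of no quantitative version of unanimity. The Major Order Theorems [9, 11, 12] also fix the order of pairs, for $k=2,3$, but they use statistics which involve other candidates. The $k$-wise majority digraph of [5] is defined for all $k$, but it is NP-hard to compute when $k\ge4$.

We prove that

$$\frac1{5n}\le\varepsilon_k(n)\le\frac1n\quad(k,n\ge2),\qquad\qquad \lim_{n\to\infty}n\,\varepsilon_3(n)=c_*:=\frac{3+\sqrt6}{6}=0.908\ldots$$

Moreover, both limiting values $\liminf_n n\,\varepsilon_k(n)$ and $\limsup_n n\,\varepsilon_k(n)$ tend to $1/2$ as $k\to\infty$. We do not determine the exact constant for a fixed $k\ge4$.

### 1.3 The distance from a median to the votes

To obtain $c_*$, we need to know how poorly a 3-wise median can do in pairwise comparisons. A Kemeny median disagrees with the average vote on at most half of the pairs, since otherwise its reverse would be better. The 3-wise rule does not have reversal symmetry [10], and the bound $1/2$ fails for it. By reversing a well-chosen final segment of the median, we show that the correct constant is $(\sqrt5-1)/2$.

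We obtain an optimal bound more generally for every group containing more than half of the votes. Guarantees of this form were introduced for the Squared Kemeny rule by Lederer, Peters and Wąs [8], and studied for other rules in [7].

### 1.4 Summary

In Table 1, the first four rows give a proportion of votes with $x>y$ above which $x>y$ holds in every median.

**Table 1.** Summary of the results.

| Property | Previous result | This paper | Optimality |
|---|---|---|---|
| Always theorem, $k=2$ | $1-\frac1n$ [10] | recovered by Lemma 5 | exact |
| Always theorem, $k=3$ | $1-\frac1{n^2-3n+4}$ [10] | $1-\frac{c_*}{n}$, Theorem 11 | $c_*$ is optimal, Theorem 15 |
| Always theorem, $3\le k\le n$ | unanimity [5] | $1-\frac{k-1}{k(2n+3k-5)}$, Theorem 4 | sharp as $n\to\infty$ and then $k\to\infty$, Theorem 16 |
| Always theorem, all $k$ at once | unanimity [5] | $1-\frac1{5n}$, Theorem 4 | the order $1/n$ is optimal |
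| Mean fraction of pairs on which a vote contradicts a 3-wise median | none known to us | below $\frac{\sqrt5-1}2$, Theorem 7 | optimal, Theorem 14 |

## 2 Preliminaries

**Definition 1.** Let $v$ be a uniformly random vote of $V$. We write $x>^vy$ if $x$ precedes $y$ in $v$, and $x\ge_\alpha y$ if $\Pr(x>^vy)\ge\alpha$. For $z\in S$, let $\chi_S(z)$ be the indicator of the event $\mathrm{top}_S(v)=z$, and let $P_S(z)=\mathbb E\,\chi_S(z)$. For a ranking $\sigma$ of a subset $B\subset C$, its *agreement* is

$$A_j(\sigma,v)=\sum_{S\subset B,\ 1\le|S|\le j}\chi_S(\mathrm{top}_S(\sigma)),\qquad A_j(\sigma)=\mathbb E\,A_j(\sigma,v).$$

The $k$-wise medians are thus the rankings of $C$ which maximize $A_k$. Every distribution on rankings with rational probabilities comes from a voting profile. We abbreviate $T\cup\{x\}$ to $T+x$, and we use the same letter for an ordered block of candidates and for its underlying set.

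The next observation underlies the dynamic program of [5].

**Lemma 2.** *If $L>B$ is a $k$-wise median, then $B$ is a $k$-wise median of the election restricted to $B$.*

*Proof.* Reordering $B$ does not change the first element of any set which meets $L$. ∎

Let $F_j(d)=\sum_{i=0}^j\binom di$ for $j,d\ge0$, and let $F_{-1}=0$. Pascal's rule gives

$$F_j(d+1)=F_j(d)+F_{j-1}(d).\tag{2.1}$$

We often label candidates by $[N]=\{1,\dots,N\}$ so that the ranking under study is $\pi\colon N>\dots>1$. We then write $\pi_M\colon M>\dots>1$ for its final segments. For a vote $v$, let $d_t$ be the number of labels $s<t$ with $t>^vs$. Grouping the subsets by their largest label gives

$$A_j(\pi_M,v)=\sum_{t=1}^MF_{j-1}(d_t),\qquad 0\le d_t\le t-1.\tag{2.2}$$

**Lemma 3.** *For $j\ge1$, the ratio $\theta_j(d)=F_{j-1}(d)/F_j(d)$ is nonincreasing in $d$ and nondecreasing in $j$. If $d\ge j-1$, then $\theta_j(d)\ge j/(d+1)$.*

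*Proof.* Put $\theta_0=0$. The sequence $(\theta_j(0))_{j\ge0}=(0,1,1,\dots)$ is nondecreasing. Suppose that $(\theta_j(d))_{j\ge0}$ is nondecreasing. By (2.1), $\theta_j(d+1)$ is the mediant of $\theta_{j-1}(d)$ and $\theta_j(d)$, so

$$\theta_{j-1}(d)\le\theta_j(d+1)\le\theta_j(d).$$

Both monotonicity statements follow by induction on $d$. The last statement follows from

$$F_j(d)-F_{j-1}(d)=\tfrac{d-j+1}{j}\tbinom d{j-1}\le\tfrac{d-j+1}{j}F_{j-1}(d).\qquad ∎$$

We also use *Abel's inequality*: if $\omega_1\ge\dots\ge\omega_N\ge0$ and $\sum_{t\le M}a_t\ge\sum_{t\le M}b_t$ for all $M\le N$, then $\sum_t\omega_ta_t\ge\sum_t\omega_tb_t$.

## 3 An Always theorem for all setwise Kemeny voting schemes

**Theorem 4.** *Let $x,y$ be candidates in an election with $n$ candidates and let $3\le k\le n$. Suppose that $x\ge_\alpha y$, where*

$$\alpha\ge1-\frac{k-1}{k(2n+3k-5)}.$$

*Then $x>y$ in every $k$-wise median. Moreover, for every $n\ge2$, the condition $\alpha\ge1-\frac1{5n}$ implies that $x>y$ in every $k$-wise median for every $k\ge2$.*

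For example, with 10 candidates, a majority of 98% on a pair is respected by all setwise Kemeny rules at once. All pairs covered by the theorem can be listed in time $O(n^2|V|)$.

We start with an inequality that will also serve in Section 5. It compares a median with two other rankings. These two rankings were used by Phung and Hamel for $k=3$ [11, Lemma 19] and for $k=2$ [12].

**Lemma 5.** *Let $k\ge2$ and let $\pi\colon y>K>x>R$ be a $k$-wise median. Put $r=|R|$, $m=|K|+|R|$ and $\varepsilon=\Pr(y>^vx)$. Let $d_x$ be the number of elements of $R$ after $x$ in $v$. For $z\in K$, let $d'_z$ be the number of elements of $K\cup R$ after $z$ in both $\pi$ and $v$. Then*

$$\varepsilon\,\big(2F_{k-1}(m)-2F_{k-1}(r)+3F_{k-2}(m)+F_{k-2}(r)\big)\ \ge\ \Gamma:=2\,\mathbb EF_{k-2}(d_x)+\sum_{z\in K}\mathbb EF_{k-3}(d'_z).\tag{3.1}$$

*Proof.* Consider $\sigma_1\colon x>y>K>R$ and $\sigma_2\colon K>x>y>R$. For a nonempty set $S$ of at most $k$ candidates, let

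$$\phi(S)=\chi_S(\mathrm{top}_S(\sigma_1))+\chi_S(\mathrm{top}_S(\sigma_2))-2\chi_S(\mathrm{top}_S(\pi)).$$

As $\pi$ is a median, $\sum_S\mathbb E\,\phi(S)\le0$. Write $T=S\setminus\{x,y\}$, let $z=\mathrm{top}_T(\pi)$ when $T\neq\varnothing$, and let $\eta$ be the indicator of $y>^vx$. We have $\phi(S)=0$ if $S$ contains neither $x$ nor $y$. The same holds if $S$ contains exactly one of them and $T\subset R$. Three cases remain.

**Case 1:** $S$ contains exactly one of $x,y$, and $T$ meets $K$. We treat $T+x$ and $T+y$ together:

$$\phi(T+x)+\phi(T+y)=\big(\chi_{T+x}(x)-\chi_{T+y}(y)\big)+\big(\chi_{T+y}(z)-\chi_{T+x}(z)\big).$$

Both brackets are nonnegative when $x>^vy$, so the sum is at least $-2\eta$. There are $F_{k-1}(m)-F_{k-1}(r)$ such sets $T$.

**Case 2:** $S=T+x+y$ and $T$ meets $K$. If $z$ wins $T$ in $v$, then one of $x,y,z$ wins $S$. Hence

$$\phi(S)=\chi_S(x)+\chi_S(z)-2\chi_S(y)\ge\chi_T(z)-3\eta.$$

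There are $F_{k-2}(m)-F_{k-2}(r)$ such sets, and their terms $\chi_T(z)$ add up to $\sum_{z\in K}F_{k-3}(d'_z)$.

**Case 3:** $S=T+x+y$ and $T\subset R$, possibly empty. If $x$ wins $T+x$, then $x$ or $y$ wins $S$. Hence

$$\phi(S)=2\chi_S(x)-2\chi_S(y)\ge2\chi_{T+x}(x)-4\eta.$$

There are $F_{k-2}(r)$ such sets, and their terms $\chi_{T+x}(x)$ add up to $F_{k-2}(d_x)$.

Adding the three cases and taking expectations gives (3.1). ∎

For $k=2$, inequality (3.1) reads $\varepsilon(2|K|+4)\ge2$. With Lemma 2, this recovers $\varepsilon_2(n)\ge1/n$.

For larger $k$, we have to bound $\Gamma$ from below. It measures agreement on small subsets, whereas a median only optimizes $A_k$. The next lemma allows us to pass to smaller subsets.

**Lemma 6.** *If $\pi\colon N>\dots>1$ is a $k$-wise median, then for every $M\le N$,*

$$\sum_{t\le M}\mathbb EF_{k-2}(d_t)\ge\frac1k\sum_{t\le M}F_{k-2}(t-1).$$

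*Proof.* A uniformly random ranking agrees with a given vote on a set $S$ with probability $1/|S|$. By Lemma 2, every $\pi_M$ does at least as well as a random ranking of $[M]$. So (2.2) gives, for all $M$,

$$\sum_{t\le M}\mathbb EF_{k-1}(d_t)\ge\frac1k\sum_{t\le M}F_{k-1}(t-1).$$

By Lemma 3, the weights $\theta_{k-1}(t-1)$ are nonincreasing in $t$, and $F_{k-2}(d_t)\ge\theta_{k-1}(t-1)F_{k-1}(d_t)$. Abel's inequality with these weights proves the claim. ∎

*Proof of Theorem 4.* Suppose that $y>x$ in a $k$-wise median. By Lemma 2, we may delete the candidates before $y$. We obtain a median $y>K>x>R$ as in Lemma 5, with $m\le n-2$. We claim that

$$\Gamma\ge F_{k-2}(m)/k.\tag{3.2}$$

Label the median $K>x>R$ as $m+1>\dots>1$, so that $x$ has label $r+1$ and $d_{r+1}=d_x$. Put

$$a_t=\mathbb EF_{k-2}(d_t),\qquad b_t=\frac{F_{k-2}(t-1)}k,$$

and define weights

$$\omega_1=\dots=\omega_{r+1}=\frac{F_{k-2}(r)}{F_{k-1}(r+1)},\qquad \omega_t=\frac{F_{k-3}(t-2)}{F_{k-2}(t-1)}\quad(t\ge r+2).$$

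By (2.1), each weight has the form $\theta/(1+\theta)$, with $\theta=\theta_{k-1}(r)$ in the first group and $\theta=\theta_{k-2}(t-2)$ in the second. The weights are therefore nonincreasing by Lemma 3.

For $t\in K$, we have $d'_t\le t-2$ and $d_t\le d'_t+1$. Lemma 3 and (2.1) give

$$F_{k-3}(d'_t)\ge\omega_tF_{k-2}(d'_t+1)\ge\omega_tF_{k-2}(d_t).\tag{3.3}$$

Next, compare the median $x>R$ with $R>x$. Only the sets $T+x$ with $\varnothing\ne T\subset R$ and $|T|\le k-1$ matter. The ranking $x>R$ agrees with $v$ on $F_{k-1}(d_x)-1$ of them. The ranking $R>x$ agrees with $v$ on $T+x$ whenever $R$ agrees with $v$ on $T$ and $x$ does not win $T+x$. It follows that

$$A_{k-1}(R)\le2\,\mathbb EF_{k-1}(d_x)-2.$$

Since $A_{k-1}(R)=\sum_{t\le r}a_t$ and $d_x\le r$, we deduce from Lemma 3 that

$$1+\sum_{t\le r+1}a_t\le2\,\mathbb E\big(F_{k-1}(d_x)+F_{k-2}(d_x)\big)\le\frac{2\,\mathbb EF_{k-2}(d_x)}{\omega_1}.\tag{3.4}$$

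By (3.3) and (3.4), we have $\Gamma\ge\omega_1+\sum_t\omega_ta_t$. By Lemma 6 and Abel's inequality, we may replace $a_t$ by $b_t$. Telescoping with (2.1), we find

$$\Gamma\ge\omega_1\Big(1+\frac{F_{k-1}(r+1)-1}{k}\Big)+\frac1k\sum_{t=r+2}^{m+1}F_{k-3}(t-2)\ge\frac{F_{k-2}(r)}k+\frac{F_{k-2}(m)-F_{k-2}(r)}k.$$

This proves (3.2).

The coefficient of $\varepsilon$ in (3.1) is strictly less than $2F_{k-1}(m)+3F_{k-2}(m)$. Also $\theta_{k-1}(m)\ge\theta_{k-1}(n-2)\ge\frac{k-1}{n-1}$ by Lemma 3. Therefore

$$\varepsilon>\frac1{k\big(2\frac{n-1}{k-1}+3\big)}=\frac{k-1}{k(2n+3k-5)},$$

which contradicts $x\ge_\alpha y$.

For the last statement, we may assume $k\le n$, and the case $k=2$ was treated after Lemma 5. For $k\ge3$, it suffices to note that $5n(k-1)-k(2n+3k-5)=(n-k)(3k-5)\ge0$. ∎

## 4 A golden ratio bound for 3-wise medians

**Theorem 7.** *Let $\pi$ be a 3-wise median of an election with $n\ge2$ candidates. Let $W\subset V$ consist of a proportion $w>0$ of the votes and put $q=d_{KT}(\pi,W)\big/\big(|W|\binom n2\big)$. Then*

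$$q+q^2\le\frac1w.$$

*In particular, $d_{KT}(\pi,V)<\frac{\sqrt5-1}{2}\binom n2|V|$.*

The table below gives the resulting bound on $q$, rounded up. It also gives the bound $1/(2w)$ which the reversal argument of Section 1.3 yields for the Kemeny rule.

| $w$ | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|
| Kemeny rule | 0.834 | 0.715 | 0.625 | 0.556 | 0.5 |
| 3-wise rule | 0.885 | 0.796 | 0.725 | 0.667 | 0.619 |

We need a counting lemma.

**Lemma 8.** *Let $\mathcal G$ be a family of $J$ pairs in a set of $N\ge1$ elements. Let $D$ be a subset of size $d=\lambda N$, and let $J'$ be the number of pairs of $\mathcal G$ not contained in $D$. Then*

$$\binom d2-J'\le\lambda\binom N2-(1-\lambda)J.$$

*Proof.* We have $J'\ge\max\big(0,J-\binom d2\big)\ge(1-\lambda)\big(J-\binom d2\big)$. So the left side is at most $(2-\lambda)\binom d2-(1-\lambda)J$. We conclude using $\binom d2\le\lambda^2\binom N2$ and $(2-\lambda)\lambda\le1$. ∎

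For $\pi\colon N>\dots>1$, let $I_t$ be the number of pairs in $[t]$ on which $v$ disagrees with $\pi$. Put $q_t=I_t/\binom t2$ for $t\ge2$. We prove Theorem 7 in a form which allows fractional groups of votes.

**Proposition 9.** *Let $\pi\colon N>\dots>1$ be a 3-wise median, where $N\ge2$. Give each vote a weight $\mu(v)\in[0,1]$, and suppose that $w=\mathbb E\mu>0$. Then $q=\mathbb E(\mu q_N)/w$ satisfies $w(q+q^2)\le1$.*

*Proof.* Let $\bar\pi_M$ be the reverse of $\pi_M$, and put $G_M=A_3(\pi_M,v)-A_3(\bar\pi_M,v)$. By Lemma 2, we have $\mathbb EG_M\ge0$ for every $M$.

Fix a vote $v$ and a label $t\ge2$. Let $D=\{s<t:t>^vs\}$, so that $|D|=d_t$, and let $e_t=t-1-d_t=I_t-I_{t-1}$. The pairs with largest label $t$ contribute $d_t-e_t$ to $G_M$ for $M\ge t$.

Now consider a triple with labels $s'<s<t$. The ranking $\pi_M$ agrees with $v$ on it exactly when $s,s'\in D$. The ranking $\bar\pi_M$ agrees with $v$ on it exactly when $s'>^vs$ and $\{s,s'\}\not\subset D$. Apply Lemma 8 to the $I_{t-1}$ inverted pairs of $[t-1]$. The sets with largest label $t$ then contribute at most

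$$d_t-e_t+\frac{d_t}{t-1}\binom{t-1}2-\frac{e_tI_{t-1}}{t-1}=\binom t2-\frac{t+2}2e_t-\frac{e_tI_{t-1}}{t-1}.$$

As $e_t\le t-1$, we have $I_t^2-I_{t-1}^2\le2e_tI_{t-1}+(t-1)e_t$. The contribution is therefore at most

$$\binom t2-\frac{t+1}2(I_t-I_{t-1})-\frac{I_t^2-I_{t-1}^2}{2(t-1)}.$$

Summing by parts over $2\le t\le M$, with $I_1=0$, we obtain

$$G_M\le\binom{M+1}3-\binom M2\Big(\frac{M+1}2q_M+\frac M4q_M^2\Big)+\sum_{t=2}^{M-1}\binom t2\Big(\frac{q_t}2-\frac{q_t^2}4\Big).\tag{4.1}$$

Let $\bar q_t=\mathbb E(\mu q_t)/w$. Choose $M\in\{2,\dots,N\}$ for which $\bar q_M$ is largest, and call this value $u$. The right side of (4.1) is concave in $(q_2,\dots,q_M)$, and $s\mapsto s/2-s^2/4$ is increasing on $[0,1]$. By Jensen's inequality,

$$\begin{aligned}
\frac{\mathbb E(\mu G_M)}w&\le\binom{M+1}3-\binom M2\Big(\frac{M+1}2u+\frac M4u^2\Big)+\binom M3\Big(\frac u2-\frac{u^2}4\Big)\\
&=\binom{M+1}3(1-u-u^2)-\binom M2\frac{u(1-u)}2.
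\end{aligned}$$

For every vote, we also have $G_M\le\binom M2+\binom M3=\binom{M+1}3$. Using this bound for the remaining weight $1-\mu$, we get

$$0\le\mathbb EG_M\le\binom{M+1}3\big(w(1-u-u^2)+1-w\big).$$

Thus $w(u+u^2)\le1$, and the result follows since $q=\bar q_N\le u$. ∎

*Proof of Theorem 7.* Take for $\mu$ the indicator of $W$. For $W=V$, the bound is strict because $q$ is rational. ∎

The following consequence is the ingredient needed in the next section.

**Corollary 10.** *Let $x>R$ be a 3-wise median, let $r=|R|$, and let $d_x$ be the number of candidates after $x$ in $v$. Then $\mathbb E\,d_x\ge\frac{3-\sqrt3}6\,r$.*

*Proof.* We may assume $r\ge1$. Put $\lambda=d_x/r$ and $w=1-\mathbb E\lambda$. We must show that $w\le(3+\sqrt3)/6$, so we may assume $w>1/2$.

Label $R$ as $r>\dots>1$ and consider $A_3(x>R)-A_3(R>x)\ge0$. The pairs contribute $r(1-2w)<0$. Hence the triples contribute a positive amount, and in particular $r\ge2$.

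Let $D$ be the set of candidates after $x$ in $v$. On a triple $\{x,s,t\}$, the ranking $x>R$ agrees with $v$ exactly when $s,t\in D$. The ranking $R>x$ agrees with $v$ exactly when $R$ and $v$ agree on $\{s,t\}$ and $\{s,t\}\not\subset D$. Lemma 8, applied to the $(1-q_r)\binom r2$ pairs on which $R$ and $v$ agree, gives

$$\mathbb E\big(\lambda-(1-\lambda)(1-q_r)\big)>0.$$

With the weights $\mu=1-\lambda$ and $q=\mathbb E(\mu q_r)/w$, this says that $wq>2w-1$. By Lemma 2, Proposition 9 applies to $R$, so

$$1\ge w(q+q^2)>(2w-1)+\frac{(2w-1)^2}w.$$

This simplifies to $6w^2-6w+1<0$, whence $w<(3+\sqrt3)/6$. ∎

## 5 An asymptotically optimal 3-wise Always theorem

**Theorem 11.** *Let $x,y$ be candidates in an election with $n\ge2$ candidates. Suppose that $x\ge_\alpha y$, where*

$$\alpha\ge1-\frac{c_*}n,\qquad c_*=\frac{3+\sqrt6}6.$$

*Then $x>y$ in every 3-wise median.*

This improves [10, Theorem 21] for every $n\ge3$. The two thresholds, rounded up, compare as follows.

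| $n$ | 3 | 4 | 5 | 6 | 8 | 10 | 12 | 20 |
|---|---|---|---|---|---|---|---|---|
| $1-\frac1{n^2-3n+4}$ | 0.75 | 0.875 | 0.929 | 0.955 | 0.978 | 0.987 | 0.992 | 0.998 |
| $1-c_*/n$ | 0.698 | 0.773 | 0.819 | 0.849 | 0.887 | 0.910 | 0.925 | 0.955 |

*Proof.* Suppose that $y>x$ in a 3-wise median. By Lemma 2, we obtain a median $y>K>x>R$ on $h\le n$ candidates. We use the notation of Lemma 5, so that $h=m+2$.

For $k=3$, the coefficient of $\varepsilon$ in (3.1) equals $h^2-r^2$, and $\Gamma=h-r+2\,\mathbb E\,d_x$. Corollary 10, applied to the median $x>R$, gives

$$\varepsilon\,(h^2-r^2)\ge h-\frac r{\sqrt3}.$$

Since $4c_*(1-c_*)=1/3$, we have

$$h\Big(h-\frac r{\sqrt3}\Big)-c_*(h^2-r^2)=\big(\sqrt{1-c_*}\,h-\sqrt{c_*}\,r\big)^2\ge0.\tag{5.1}$$

Hence $\varepsilon\ge c_*/h\ge c_*/n$. As $\varepsilon$ is rational, we get $\varepsilon>c_*/n$, which contradicts $x\ge_\alpha y$. ∎

## 6 Optimality

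Our constructions use the candidates $[N]\cup Z$, where $Z$ is empty or equal to $\{x,y\}$. We first give a tool for locating their medians.

### 6.1 Dominant candidates

For $t\in[N]$ and $Q\subset[t-1]$, let $\mathcal T_j(Q)$ be the family of $j$-element subsets of $[t-1]$ which meet $Q$.

**Definition 12.** Fix $k\ge3$ and $\gamma>0$. The candidate $t$ is *$\gamma$-dominant* if, for every $Q\subset[t-1]$,

$$\sum_{T\in\mathcal T_{k-1}(Q)}\Big(P_{T+t}(t)-\max_{s\in T}P_{T+t}(s)\Big)\ge\gamma\,|\mathcal T_{k-1}(Q)|.$$

Let $A^{(t)}(\sigma)$ be the contribution to $A_k(\sigma)$ of the sets $S$ with $\max(S\cap[N])=t$. If $\sigma$ ranks $t$ before all of $[t-1]$, then $A^{(t)}(\sigma)$ depends only on the order $o$ induced by $\sigma$ on $Z+t$. We denote this value by $f_t(o)$, and we omit the symbols $>$ when writing $o$.

**Lemma 13.** *There is $t_0$, depending only on $k$ and $\gamma$, with the following property. If $t\ge t_0$ is $\gamma$-dominant and $\sigma$ induces the order $o$ on $Z+t$, then $A^{(t)}(\sigma)\le f_t(o)$. The inequality is strict if $\sigma$ ranks some element of $[t-1]$ before $t$.*

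*Proof.* Let $Q$ be the set of elements of $[t-1]$ ranked before $t$ in $\sigma$. Moving $Q$ to the end turns $A^{(t)}(\sigma)$ into $f_t(o)$. A set $S=\{t\}\cup T\cup Z'$, with $T\subset[t-1]$ and $Z'\subset Z$, can be affected only if $T$ meets $Q$.

The sets with $|T|=k-1$ gain at least $\gamma|\mathcal T_{k-1}(Q)|$ in total. The other sets lose at most $4\sum_{j\le k-2}|\mathcal T_j(Q)|$. Double counting gives $(t-1-j)|\mathcal T_j(Q)|\le(j+1)|\mathcal T_{j+1}(Q)|$. So for $t\ge2k$, the loss is at most $\frac{4k^2}{t-k}|\mathcal T_{k-1}(Q)|$. This is less than the gain when $t$ is large and $Q\ne\varnothing$. ∎

When $Z=\{x,y\}$, we will split $[N]$ into the blocks $K\colon N>\dots>r+1$ and $R\colon r>\dots>1$, and consider $\pi^*\colon y>K>x>R$. Define

$$\Delta_t=A^{(t)}(\pi^*)-\max\big(f_t(txy),f_t(xty),f_t(xyt)\big).$$

Here $A^{(t)}(\pi^*)$ equals $f_t(ytx)$ for $t\in K$ and $f_t(yxt)$ for $t\in R$. Suppose that all $t\in[N]$ are $\gamma$-dominant, and let $t_1\ge t_0$. By Lemma 13, every ranking $\sigma$ with $x>y$ satisfies

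$$A_k(\pi^*)-A_k(\sigma)\ge\sum_{t\ge t_1}\Delta_t-2^{t_1+2},\tag{6.1}$$

where the last term accounts for the subsets of $[t_1]\cup Z$. If the right side is positive, then $y>x$ in every $k$-wise median.

### 6.2 The 3-wise Kemeny voting scheme

Given $u_2,\dots,u_N\in[0,1]$, build a random ranking as follows. Start with the candidate 1 and insert $t=2,\dots,N$ in turn. Independently for each $t$, put $t$ at the end with probability $u_t$ and at the front otherwise. We call the result a *caterpillar vote*, since such rankings form the caterpillar group-separable domain (see [4]).

Suppose that the restriction of $v$ to $[N]$ is a caterpillar vote with probability $w$, and is $\pi\colon N>\dots>1$ otherwise. For labels $s'<s<t$, the candidates $t,s,s'$ win the triple with respective probabilities

$$1-wu_t,\qquad wu_t(1-u_s),\qquad wu_tu_s.$$

Consequently, for $k=3$:

> **(D)** If all $u_t$ lie in $[1/2,q]$ and $\gamma=1-w(q+q^2)>0$, then every $t\in[N]$ is $\gamma$-dominant.

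**Theorem 14.** *Let $w\in(1/2,1]$ and $q\ge1/2$ be rational numbers with $w(q+q^2)<1$. There are elections with $N$ candidates, each with a group $W$ containing a proportion $w$ of the votes, such that every 3-wise median $\sigma$ satisfies*

$$d_{KT}(\sigma,W)=\big(q+O(N^{-2})\big)\,|W|\binom N2.$$

*Thus the bound of Theorem 7 is optimal for all such $w$. In particular, $(\sqrt5-1)/2$ cannot be replaced by a smaller constant.*

*Proof.* Note that $q<1$. Take $Z=\varnothing$ and the above profile with $u_t=q$ for all $t$. Let $W$ be the group of caterpillar votes, so that $d_{KT}(\pi,W)=q|W|\binom N2$.

Let $\sigma$ be a median. Compare it with the ranking which starts with $N>\dots>t_0$ and orders $[t_0-1]$ as $\sigma$ does. The two rankings have the same $A^{(t)}$ for $t<t_0$. By (D) and Lemma 13, they must coincide, since otherwise the second would be strictly better. Hence $d_{KT}(\sigma,\pi)\le\binom{t_0}2$, and the triangle inequality completes the proof. ∎

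**Theorem 15.** *Let $\kappa>c_*$ be rational. For every sufficiently large $N$, there is an election with $N+2$ candidates in which $\Pr(y>^vx)=\kappa/N$ and $y>x$ in every 3-wise median. Consequently, $\lim_{n\to\infty}n\,\varepsilon_3(n)=c_*$.*

*Proof.* Let $\rho=\sqrt{(1-c_*)/c_*}\in(0,1)$. By (5.1), we have $c_*(1-\rho^2)=1-\rho/\sqrt3$. We can therefore choose a rational $w$ with $2/3<w<(3+\sqrt3)/6$ such that $b=2w-1$ satisfies

$$\kappa(1-\rho^2)>1-b\rho.\tag{6.2}$$

We have $b/w>1/2$. Also $b+b^2/w<1$, because $6w^2-6w+1<0$. So we can fix a rational $q>b/w$ with $w(q+q^2)<1$.

Put $r=\lfloor\rho N\rfloor$ and $\varepsilon=\kappa/N$, and consider the following profile:

- $y>K>x>R$, with probability $\varepsilon$;
- $x>y>K>R$, with probability $1-w-\varepsilon$;
- a caterpillar vote followed by $x>y$, with probability $w$.

We take $u_t=q$ for $t\in R\setminus\{1\}$. For $t\in K$, we define $u_t$ by

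$$(t-1)wu_t=tb+\frac b2+t\varepsilon.$$

On $K$, the numbers $u_t$ tend uniformly to $b/w$ as $N\to\infty$. Hence (D) applies for large $N$.

We now compute $f_t$ for $t\ge2$. Let $z\in\{x,y\}$ and $h_z=\Pr(z>^vt)$. For $s<t$, the set $\{z,t,s\}$ is won by $z$ with probability $h_z$, and by $t$ with probability $1-wu_t-h_z$. On these $t-1$ sets and the pair $\{z,t\}$, placing $z$ before $t$ rather than after $t$ gains

$$t(2h_z-1)+(t-1)wu_t.$$

When $h_z=1-w$, this gain equals $g_t:=(t-1)wu_t-tb$. The only other case is $z=x$ and $t\in K$, where $h_x=1-w-\varepsilon$ and the gain is $g_t-2t\varepsilon$. Finally, the set $\{x,y,t\}$ is won by $t,x,y$ with probabilities $w$, $1-w-\varepsilon$ and $\varepsilon$. In each case below, we give the values of $f_t$ up to a common additive constant.

**Case 1:** $t\in K$. Here $g_t=b/2+t\varepsilon>0$, and

$$\begin{aligned}
f_t(txy)&=w, & f_t(xyt)&=2g_t-2t\varepsilon+1-w-\varepsilon=w-\varepsilon,\\
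f_t(xty)&=f_t(xyt)-g_t, & f_t(ytx)&=g_t+\varepsilon\ge w-\tfrac12+t\varepsilon.
\end{aligned}$$

Therefore $\Delta_t\ge t\varepsilon-1/2$.

**Case 2:** $t\in R$. Here $g_t=t(wq-b)-wq$, which is at least 1 for $t\ge t_1$, where $t_1\ge t_0$ does not depend on $N$. We have

$$\begin{aligned}
f_t(txy)&=w, & f_t(xyt)&=2g_t+1-w-\varepsilon,\\
f_t(xty)&=g_t+1-w-\varepsilon, & f_t(yxt)&=2g_t+\varepsilon.
\end{aligned}$$

Therefore $\Delta_t\ge-(1-w)$ for $t\ge t_1$.

The right side of (6.1) is thus at least

$$\sum_{t\in K}\Big(t\varepsilon-\frac12\Big)-(1-w)r-O(1)=\frac N2\big(\kappa(1-\rho^2)-1+b\rho\big)-O(1).$$

By (6.2), this is positive for large $N$. So $y>x$ in every 3-wise median. Together with Theorem 11, this gives the limit. ∎

### 6.3 The $k$-wise Kemeny voting scheme for large $k$

**Theorem 16.** *As $k\to\infty$, we have*

$$\frac12-\frac1{2k}\le\liminf_{n\to\infty}n\,\varepsilon_k(n)\le\limsup_{n\to\infty}n\,\varepsilon_k(n)\le\frac12+O\Big(\frac{\log k}k\Big).$$

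*Proof.* The lower bound follows from Theorem 4. For the upper bound, fix a large $k$ and put

$$\rho=1-\frac{\ln k}k,\qquad \ell=\lceil e^2\ln k\rceil,\qquad \beta=\frac1{k-\ell-2},$$

so that $\rho\ge1/2$ and $1/k<\beta<1$. Fix a rational number

$$\kappa>\frac{(k-1)\beta\,(1+\rho^{k-2})}{2(1-\rho^{k-1})}.\tag{6.3}$$

Since $\rho^{k-2}=O(1/k)$, the right side is $\frac12+O(\frac{\log k}k)$. It thus suffices to reverse a pair with a proportion $\varepsilon=\kappa/N$ of the votes, for all large $N$.

Put $r=\lceil\rho N\rceil$ and $p=(\beta-\varepsilon)/2$, and consider the following profile:

- $y>K>x>R$, with probability $\varepsilon$;
- $x>y>K>R$, with probability $p$;
- $K>x>y>R$, with probability $p$;
- a uniformly random order of $R$, then the reverse of $K$, then $x>y$, with probability $1-\beta$.

We first check that every $t\in[N]$ is $\frac1{2k^2}$-dominant. If $t\in R$, every term in Definition 12 equals $\beta$.

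Let $t\in K$. Then $P_{T+t}(t)=\beta$ for every nonempty $T\subset[t-1]$. Call a $(k-1)$-element set $T$ *bad* if it has more than $\ell$ elements in $K$. If $T$ is not bad, then each $s\in T$ has $P_{T+t}(s)\le1/(k-\ell-1)$, so the term of $T$ is at least $k^{-2}$. If $T$ is bad, its term is at least $-1$.

Fix $Q\subset[t-1]$ and $s\in Q$. Since $t\le2r$, the proportion of elements of $K$ in $[t-1]\setminus\{s\}$ is at most $\frac{t-1-r}{t-2}\le\frac{t-r}t\le1-\rho$. By a union bound, the proportion of bad sets among the $(k-1)$-element sets containing $s$ is at most

$$\binom{k-2}\ell(1-\rho)^\ell\le\Big(\frac{e\ln k}\ell\Big)^\ell\le k^{-7}.$$

When we sum over $s\in Q$, each member of $\mathcal T_{k-1}(Q)$ is counted between 1 and $k-1$ times. So at most a proportion $k^{-6}$ of $\mathcal T_{k-1}(Q)$ is bad. The average term is at least $(1-k^{-6})k^{-2}-k^{-6}\ge\frac1{2k^2}$, as claimed.

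We now estimate $\Delta_t$. Let $\mu_t=F_{k-2}(t-1)$ and $\nu_t=F_{k-3}(t-1)$. These count the sets of size at most $k$ of the form $T+t+x$ and $T+t+x+y$, respectively, with $T\subset[t-1]$.

**Case 1:** $t\in K$. If $T\ne\varnothing$, a vote of the fourth type never selects $x$, $y$ or $t$ from these sets or from $T+t+y$. The winning probabilities are then:

- on $T+t+x$: $p$ for $x$ and $p+\varepsilon$ for $t$;
- on $T+t+y$: $p+\varepsilon$ for $y$ and $p$ for $t$;
- on $T+t+x+y$: $p$ for $x$, $p$ for $t$ and $\varepsilon$ for $y$.

Up to a common additive constant, and an error of at most 3 coming from $T=\varnothing$, we obtain

$$f_t(txy)=f_t(xyt)=p\nu_t,\qquad f_t(xty)=p\nu_t-\varepsilon\mu_t,\qquad f_t(ytx)=\varepsilon\mu_t+\varepsilon\nu_t.$$

Therefore $\Delta_t\ge\varepsilon\mu_t-\frac\beta2\nu_t-6$.

**Case 2:** $t\in R$. Let $z\in\{x,y\}$ and $|T|=k-2$. The set $T+t+z$ is won by $z$ with probability $\beta$, and by $t$ with probability $\frac{1-\beta}{k-1}<\beta$. There are $\binom{t-1}{k-2}$ such sets for each $z$, and only $O(t^{k-3})$ other sets are affected by the order of $x,y,t$.

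So there is $t_1\ge t_0$, depending only on $k$, such that for $t\ge t_1$ the maximum in $\Delta_t$ is attained by $xyt$. For these $t$,

$$\Delta_t=f_t(yxt)-f_t(xyt)=(\varepsilon-2p)\nu_t\ge-\beta\nu_t.$$

Since $k\ge4$, the error terms add up to $O(N)=o(N^{k-2})$. The right side of (6.1) is therefore at least

$$\frac{N^{k-2}}{(k-2)!}\Big(\frac{\kappa(1-\rho^{k-1})}{k-1}-\frac\beta2(1-\rho^{k-2})-\beta\rho^{k-2}\Big)-o(N^{k-2}).$$

By (6.3), this is positive for large $N$. Hence $y>x$ in every $k$-wise median, although $\Pr(y>^vx)=\kappa/N$. ∎

Two constants remain undetermined.

**Question 2.** Does $n\,\varepsilon_k(n)$ converge for each fixed $k\ge4$, and to what value? What is the infimum of $n\,\varepsilon_k(n)$ over all $k,n\ge2$? By Theorems 4 and 16, this infimum lies in $[1/5,1/2]$.
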